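\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\paren}[1]{\left(#1\right)}
\newcommand{\pr}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{A Short Proof that $k$-NN Regression Adapts to\\ Local Intrinsic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kpotufe (2011) showed that the error of $k$-NN regression at a query $x$ is governed by the dimension of the data near $x$, and that a simple local choice of $k$ nearly attains the minimax rate for this unknown dimension, at all queries at once.

We give a short proof. The main observation is that neighbor distances can be controlled everywhere without a uniform convergence theorem. By Markov's inequality, the points whose neighbors are unusually far away have little mass, so every query can borrow the neighbors of a well-behaved point nearby. The only results we quote are Hoeffding's inequality and Sauer's lemma. Several side conditions of the original statements turn out to be unnecessary.
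\end{abstract}

\section{Introduction}
We give a short, self-contained proof of the main result of Kpotufe \cite{K11} on nearest neighbor ($k$-NN) regression. That result explains why the method can work well on high-dimensional data. If the masses of balls around a query $x$ scale as in dimension $d$, then a data-driven choice $k=k(x)$ estimates a Lipschitz function at $x$ with squared error $\widetilde O(n^{-2/(2+d)})$. The procedure does not know $d$, and one event of high probability serves all queries. This is Theorem 3 of \cite{K11}, and Theorem 1 there is its counterpart for fixed $k$. We treat both. The minimax lower bound of \cite{K11} is a separate result which we do not revisit.

The difficulty is uniformity in $x$, in particular for the distance $r_k(x)$ from $x$ to its $k$'th neighbor. In \cite{K11} this distance is bounded by quoting the relative deviation inequality of Vapnik and Chervonenkis. The shortest later analyses we know, by Xue and Kpotufe \cite{XK18} and by Jiang \cite{J19}, also quote VC deviation bounds at this step, while Singh and Khim \cite{SK21} use covering numbers of the space. These three works consider unweighted averages, with a global dimension and a non-adaptive $k$.

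Our contribution is a proof in three elementary steps. First, we bound $r_k(z)$ at a single point $z$, and pass to all queries by Markov's inequality and the triangle inequality. This step involves no covering and no VC dimension. Second, we write the weighted noise as an integral of plain sums over balls, to which Hoeffding's inequality applies directly. Third, a two-line deterministic argument compares the chosen $k$ with any other number of neighbors.

\subsection{Discussion}
The relative VC inequality, McDiarmid's inequality and the comparison of conditional and unconditional expectations used in \cite{K11} all disappear. Since our bound on $r_k(x)$ holds from $k=\ln(n/\delta)$ on, we also need not check that the ideal $k$ exceeds a VC threshold. As a result, the adaptive rate needs no uniform bound on local dimensions and no minimal mass for the neighborhood of $x$.

The three steps give the bounds of \cite{K11} up to absolute factors, $6$ for fixed $k$ and $11$ for adaptive $k$. A short supplement (Appendix \ref{app:exact}) removes the factor $11$, over a range of the tuning parameter containing all values to which the original proof applies. We do not recover the printed numerical constants for fixed $k$. Both printed statements need a small correction to be true, as explained in Section \ref{sec:results} and Appendix \ref{app:examples}.

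Several ingredients are known. Chaudhuri and Dasgupta \cite{CD14} use Markov's inequality to pass from one query to most queries. Borrowing a nearby ball at the price of a factor $3$ is familiar from Vitali's covering lemma and its algorithmic relatives \cite{CDG06,E24}. We have not seen the two combined to reach every query. Bounding noise sums by a union bound over balls is standard \cite{K11,XK18,J19,BPS25}, and so is the reduction of monotone weights to plain averages by Abel summation. The third step streamlines the balancing argument of \cite{K11}.

\section{Setup}
The data $(X_i,Y_i)$, $i\in[n]$, are i.i.d., with $X_i$ drawn from a distribution $\mu$ on a metric space $(\X,\rho)$ and $Y_i$ real. Balls $B(x,r)$ are closed. As usual, $\rho$ and suprema over balls are taken to be measurable. Let $V\geq 2$ bound the VC dimension of the class of balls (this dimension is at least $2$ once $\X$ has three points). We fix $n\geq 3$ and $0<\delta<1/2$, since the statements of \cite{K11} are vacuous otherwise.

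We quote two facts.
\begin{itemize}
\item \emph{Sauer's lemma} \cite{S72}. Balls cut out at most $\sum_{i\leq V}\binom Ni\leq N^V$ subsets of any $N\geq2$ points.
\item \emph{Hoeffding's inequality} \cite{H63}. A sum of $N$ independent variables with values in $[-t,t]$ differs from its mean by more than $t\sqrt{2LN}$ with probability at most $2e^{-L}$.
\end{itemize}

\subsection{Regression function and noise}
Our assumptions are those of \cite{K11}. The function $f(x)=\E[Y\mid X=x]$ is $\lambda$-Lipschitz. Given $X=x$, the noise $Y-f(x)$ has variance at most $\sigma^2$, and for each $\eta>0$ the quantity
\[
t_Y(\eta)=\inf\Big\{t>0:\ \sup_{x\in\X}\pr{\abs{Y-f(x)}>t\mid X=x}\leq\eta\Big\}
\]
is finite. We write $t=t_Y(\delta/2n)$. By right-continuity, the noise at any $x$ exceeds $t$ in absolute value with probability at most $\delta/2n$.

\subsection{Weighted $k$-NN regression estimate}
Let $K:[0,\infty]\to[0,\infty)$ be non-increasing, positive at $1$, and zero beyond $1$. With $r_k(x)$ the smallest radius of a ball around $x$ holding at least $k$ sample points, set
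\[
K_i=K\paren{\frac{\rho(x,X_i)}{r_k(x)}},\qquad w_i=\frac{K_i}{\sum_l K_l},\qquad f_{n,k}(x)=\sum_i w_iY_i ,
\]
reading $0/0$ as $0$. The noise enters the rates through
\[
C_{n,\delta}=\Gamma\cdot\paren{Vt^2\ln(2n/\delta)+\sigma^2},\qquad\text{where }\Gamma=K(0)/K(1)\geq1 .
\]

\subsection{Notion of dimension}
\begin{definition}[\cite{K11}]
For $C,d\geq1$, call $\mu$ {\bf $(C,d)$-homogeneous on $B(x,r)$} if $\mu(B(x,\epsilon r'))\geq C^{-1}\epsilon^d\mu(B(x,r'))$ whenever $r'\leq r$ and $0<\epsilon<1$.
\end{definition}

For $0<p<1$, let $s_p(x)=\min\{s\geq0:\mu(B(x,s))\geq p\}$. If $\mu$ is $(C,d)$-homogeneous on a ball $B(x,r)$ of mass $m\geq p$, then
\begin{equation}
s_p(x)\leq r\,(Cp/m)^{1/d}. \label{eq:hom}
\end{equation}
Indeed, if $Cp<m$ we take $\epsilon=(Cp/m)^{1/d}$ in the definition, and otherwise we use $s_p(x)\leq r$.

\section{Overview of results}
\label{sec:results}

\subsection{Local rates for fixed $k$}
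The first theorem bounds the error by a variance term of order $1/k$ and a squared bias of order $(k/n)^{2/d}$.

\begin{theorem}
\label{theo:fixed}
There is an event of probability at least $1-2\delta$ on which the following is true. For every integer $k\geq\ln(n/\delta)$, and every ball $B(x,r)$ of mass greater than $4k/n$ on which $\mu$ is $(C,d)$-homogeneous,
\[
\abs{f_{n,k}(x)-f(x)}^2\leq 6\left[\frac{2C_{n,\delta}}{k}+2\lambda^2r^2\paren{\frac{3Ck}{n\,\mu(B(x,r))}}^{2/d}\right].
\]
\end{theorem}

The bracket is the bound printed in Theorem 1 of \cite{K11}, whose proof drops a factor $8$ in the variance lemma. That theorem requires $k\geq V\ln 2n+\ln(8/\delta)$, uniform bounds $(C_0,d_0)$ on the homogeneity parameters, and mass greater than $3C_0k/n$. Its hypotheses imply ours whenever $C_0\geq4/3$. For $C_0=1$ it is false, whatever factor is put in front of the bracket (Appendix \ref{app:examples}).

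\subsection{Choosing $k$ for near-optimal rates at $x$}
The rule of \cite{K11} has a parameter $\theta\geq\ln(n/\delta)$ and uses any positive $\Delta\geq\max_i\rho(x,X_i)$.
\begin{quote}
{\bf The choice of $k$ at $x$.} Among the $j\in[n]$ with $j\,r_j^2(x)\leq\Delta^2\theta$, call the largest $k_1$, and put $k_2=\min\{k_1+1,n\}$. Of these two, take as $k$ one that minimizes $\Phi(k)=\theta/k+r_k^2(x)$.
\end{quote}
Since $\theta>1$ and $j\,r_j^2(x)$ is non-decreasing, the integers passing the test are exactly $1,\dots,k_1$.

\begin{theorem}
\label{theo:adaptive}
Let $\ln(n/\delta)\leq\theta\leq n$, and let $k=k(x)$ be given by the rule above. There is an event of probability at least $1-2\delta$ on which the following is true. For every ball $B(x,r)$ of positive mass, with $0<r\leq\Delta$, on which $\mu$ is $(C,d)$-homogeneous,
\[
\abs{f_{n,k}(x)-f(x)}^2\leq c\paren{\frac{2C_{n,\delta}}{\theta}+2\lambda^2}\paren{1+4\Delta^2}\paren{\frac{3C\theta}{n\,\mu(B(x,r))}}^{2/(2+d)} .
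\]
Here $c=11$ always suffices, and $c=1$ suffices if $\theta\leq n/\ln^3n$.
\end{theorem}

With $c=1$ this is exactly the inequality in Theorem 3 of \cite{K11}. We have dropped three of its hypotheses: the uniform bounds $(C_0,d_0)$, the condition $\mu(B(x,r))>6C_0n^{-1/3}$, and the lower bound on $n$ in terms of $V$ and $d_0$. The original states no upper limit on $\theta$, but some limit is necessary (Appendix \ref{app:examples}). Its proof uses $\mu(B(x,r))>6C\theta n^{-1/3}$, which forces $\theta<n^{1/3}/6<n/\ln^3n$. The values of $\theta$ recommended there are polylogarithmic.

\section{Analysis}
Write $\xi_i=Y_i-f(X_i)$. The weights sum to $1$ and vanish outside $B(x,r_k(x))$, so
\begin{equation}
\abs{f_{n,k}(x)-f(x)}\leq\Big|\sum_iw_i\xi_i\Big|+\lambda\,r_k(x). \label{eq:split}
\end{equation}
We prove one lemma for each term. The rest of the argument is deterministic, on the event where both lemmas hold.

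\subsection{Local rates for fixed $k$: bias and variance at $x$}
The first lemma uses neither homogeneity nor the VC assumption.

\begin{lemma}[Bias]
\label{lem:bias}
Let $q=n^{-3/2}$. With probability at least $1-\delta/2$, every $x\in\X$ and every integer $k$ with $\ln(n/\delta)\leq k<n/4$ satisfy
\[
r_k(x)\leq s_{4k/n}(x)+2s_q(x).
\]
\end{lemma}
\begin{proof}
Call $z\in\X$ \emph{bad} if $r_k(z)>s_{4k/n}(z)$ for some $k$ in this range. For fixed $z$ and $k$, the number $N$ of sample points in $B(z,s_{4k/n}(z))$ is binomial with mean at least $4k$, so
\[
\pr{N<k}\leq e^{k-1}\,\E e^{-N}\leq e^{k-1-4k(1-1/e)}\leq e^{-1-3k/2}.
\]
Summing over $k\geq\ln(n/\delta)$, a fixed $z$ is bad with probability at most $\frac12(\delta/n)^{3/2}\leq q\delta/2$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/2$ the set of bad points has mass less than $q$.

In that case every ball $B(x,s_q(x))$ contains a point $z$ that is not bad. The functions $r_k$ and $s_{4k/n}$ are $1$-Lipschitz by the triangle inequality, hence
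\[
r_k(x)\leq r_k(z)+\rho(x,z)\leq s_{4k/n}(z)+\rho(x,z)\leq s_{4k/n}(x)+2s_q(x).\qedhere
\]
\end{proof}

Now let $\mu$ be $(C,d)$-homogeneous on a ball $B(x,r)$ of mass $m$. Take a real $\kappa\geq\ln(n/\delta)$ such that $j=\lceil\kappa\rceil$ satisfies $4j<nm$. Lemma \ref{lem:bias} and \eqref{eq:hom} give
\begin{equation}
r_j(x)\leq r\paren{\frac{C}{nm}}^{1/d}\paren{(4j)^{1/d}+2n^{-1/(2d)}}\leq 3r\paren{\frac{3C\kappa}{nm}}^{1/d}. \label{eq:radius}
\end{equation}
The last step uses concavity, in the form $(4j)^{1/d}+1+1\leq3\,((4j+2)/3)^{1/d}$, and $4j+2\leq4\kappa+6\leq9\kappa$.

\begin{lemma}[Variance]
\label{lem:var}
Let $L=\ln(4n^V/\delta)$. With probability at least $1-\delta$, we have $\max_i\abs{\xi_i}\leq t$, and every $x\in\X$ and $k\in[n]$ satisfy
\[
\Big|\sum_iw_i\xi_i\Big|\leq t\sqrt{\frac{2\Gamma L}{k}}+\sigma\sqrt{\frac{\delta}{2n}}\leq\frac32\sqrt{\frac{C_{n,\delta}}{k}} .
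\]
\end{lemma}
\begin{proof}
Condition on $X_1,\dots,X_n$. Write $\xi_i\ind{\abs{\xi_i}\leq t}=\zeta_i+b_i$, where $b_i$ is the mean of the left side. As $\E\xi_i=0$, Cauchy--Schwarz gives $\abs{b_i}=\abs{\E\,\xi_i\ind{\abs{\xi_i}>t}}\leq\sigma\sqrt{\delta/2n}$. Except with probability $\delta/2$, all $\abs{\xi_i}\leq t$, so that $\xi_i=\zeta_i+b_i$. By Hoeffding's inequality and Sauer's lemma, except with probability $2n^Ve^{-L}=\delta/2$,
\[
\Big|\sum_{i\in I}\zeta_i\Big|\leq t\sqrt{2L\abs I}\qquad\text{for every $I\subset[n]$ cut out by a ball.}
\]
Take any $x$ and $k$, and let $S=\sum_iK_i\geq kK(1)$. Since $K$ is non-increasing, each set $I_u=\{i:K_i>u\}$ is empty or is cut out by a ball around $x$. Also $\int_0^{K(0)}\abs{I_u}\,du=S$. Therefore
\[
\Big|\sum_iK_i\zeta_i\Big|=\Big|\int_0^{K(0)}\sum_{i\in I_u}\zeta_i\,du\Big|\leq t\sqrt{2L}\int_0^{K(0)}\sqrt{\abs{I_u}}\,du\leq t\sqrt{2L\,K(0)\,S}.
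\]
Dividing by $S$ and adding $\max_i\abs{b_i}$ gives the first inequality. The second follows by Cauchy--Schwarz from $L\leq V\ln(2n/\delta)$ and $\delta/2n\leq1/4k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:fixed}]
Insert Lemma \ref{lem:var} and \eqref{eq:radius}, with $\kappa=k$, into \eqref{eq:split}, and use $(\frac32a+3b)^2\leq12(a^2+b^2)$.
\end{proof}

\subsection{Choosing $k$ for near-optimal rates at $x$}
\label{sec:adaptive}
\begin{proof}[Proof of Theorem \ref{theo:adaptive} with $c=11$]
Write $r_j=r_j(x)$ and $m=\mu(B(x,r))$. The chosen $k$ competes with every $j\in[n]$:
\begin{equation}
\Phi(k)\leq(1+\Delta^2)\max\left\{\theta/j,\ r_j^2/\Delta^2\right\}. \label{eq:oracle}
\end{equation}
Indeed, if $j\leq k_1$, then $\Phi(k_1)\leq(1+\Delta^2)\theta/j$ because $k_1$ passes the test. If $j>k_1$, then $k_2\leq j$ fails the test, so $\Phi(k_2)\leq(1+\Delta^2)r_j^2/\Delta^2$.

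We apply this with
\[
\epsilon=\paren{\frac{3C\theta}{nm}}^{1/(2+d)},\qquad\kappa=\frac{\theta}{\epsilon^2}=\frac{nm\,\epsilon^d}{3C},\qquad j=\lceil\kappa\rceil .
\]
Here $j\in[n]$ because $\kappa\leq\theta^{d/(2+d)}n^{2/(2+d)}\leq n$. Clearly $\theta/j\leq\epsilon^2$. Moreover $r_j\leq3\epsilon\Delta$. For $\epsilon\geq1/3$ this follows from $r_j\leq\Delta$. For $\epsilon<1/3$ it follows from \eqref{eq:radius}, as then $\kappa\geq\theta$ and $4j<9\kappa<nm$.

Thus $\Phi(k)\leq9(1+\Delta^2)\epsilon^2$. By \eqref{eq:split}, Lemma \ref{lem:var} and Cauchy--Schwarz,
\[
\abs{f_{n,k}(x)-f(x)}^2\leq\paren{\frac{9C_{n,\delta}}{4\theta}+\lambda^2}\Phi(k)\leq11\paren{\frac{2C_{n,\delta}}{\theta}+2\lambda^2}(1+\Delta^2)\,\epsilon^2.\qedhere
\]
\end{proof}

\section{Final remark}
Lemma \ref{lem:bias} holds for any distribution on any separable metric space. It may therefore replace uniform deviation bounds in other nearest neighbor analyses, wherever an upper bound on $r_k(x)$ is needed only up to a constant factor.

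\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{theo:adaptive} with $c=1$}
\label{app:exact}
For large $\kappa$ the factor $3$ in \eqref{eq:radius} can be avoided. We use the double sample of \cite{VC71}, in a shifted exponential form similar to that of \cite{ZH18}.

\begin{lemma}
\label{lem:count}
With probability at least $1-\delta/2$, for all real $\kappa\geq2V\ln(2n/\delta)$, every ball of mass at least $3\kappa/n$ holds at least $\kappa$ sample points.
\end{lemma}
\begin{proof}
Let $N(B)$ and $N'(B)$ count the points in $B$ of the sample and of an independent copy $X'_1,\dots,X'_n$. Put $Z=\sup_B(3/2)^{n\mu(B)}2^{-N(B)}$. By Jensen's inequality,
\[
\E Z\leq\E\sup_B\,(3/2)^{N'(B)}2^{-N(B)}.
\]
The right side is unchanged if each pair $X_i,X_i'$ is swapped according to a fair coin. Fix the $2n$ points, and bound the supremum by a sum over the at most $(2n)^V$ subsets cut out by balls. The mean of each term over the coins is a product over pairs. A pair with zero, one or two points in the subset contributes $1$, $\frac12(\frac32+\frac12)=1$ or $\frac34$, respectively. Hence $\E Z\leq(2n)^V$.

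A ball violating the claim forces $Z\geq(27/16)^\kappa\geq e^{\kappa/2}\geq(2n/\delta)^V$, which has probability at most $\delta^V\leq\delta/2$.
\end{proof}

Lemmas \ref{lem:bias}, \ref{lem:var} and \ref{lem:count} hold together with probability at least $1-2\delta$. Assume $\theta\leq n/\ln^3n$, keep $m,\epsilon,\kappa,j$ from Section \ref{sec:adaptive}, and put $A=2C_{n,\delta}/\theta+2\lambda^2$. We must bound the squared error by $A(1+4\Delta^2)\epsilon^2$.

\paragraph{Case 1: $r_j\leq\epsilon\Delta$.}
By \eqref{eq:oracle}, $\Phi(k)\leq(1+\Delta^2)\epsilon^2$. Let $\gamma=1/(8\ln n)<1/2$. Since $V\geq2$, $\delta<1/2$ and $n\geq3$,
\[
1-\frac{L}{V\ln(2n/\delta)}\geq\frac{\ln(1/\delta)}{2\ln(2n/\delta)}\geq\frac{\ln2}{2\ln4n}\geq\gamma .
\]
Also $\kappa\leq\theta^{1/3}n^{2/3}\leq8\gamma n$, so $\delta/2n\leq2\gamma/\kappa=2\gamma\epsilon^2/\theta$. By \eqref{eq:split} and the first bound of Lemma \ref{lem:var}, the error is at most
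\[
\sqrt{\frac{2\Gamma Vt^2\ln(2n/\delta)}{\theta}}\sqrt{\frac{(1-\gamma)\theta}{k}}+\sqrt{\frac{2\sigma^2}{\theta}}\sqrt{\gamma\epsilon^2}+\sqrt{2\lambda^2}\sqrt{(1-\gamma)r_k^2}.
\]
By Cauchy--Schwarz, its square is at most $A\paren{(1-\gamma)\Phi(k)+\gamma\epsilon^2}\leq A(1+\Delta^2)\epsilon^2$.

\paragraph{Case 2: $r_j>\epsilon\Delta$.}
Then $\epsilon<1$, and $j$ fails the test, so $k\leq j$. The ball $B(x,\epsilon r)$ has mass at least $\epsilon^dm/C=3\kappa/n$ and holds at most $j-1<\kappa$ points. Lemma \ref{lem:count} thus gives $\kappa<2V\ln(2n/\delta)$, and the trivial bound on the noise suffices:
\[
\Big|\sum_iw_i\xi_i\Big|\leq t\leq\sqrt{2C_{n,\delta}/\kappa}=\epsilon\sqrt{2C_{n,\delta}/\theta}.
\]
Next, $r_j\leq\sqrt8\,\epsilon\Delta$. This is clear if $\epsilon^2\geq1/8$. Otherwise $\kappa>8\theta>8$, so $4j\leq\frac92\kappa<nm$. Since $C/(nm)=\epsilon^d/(3\kappa)$, and hence $1/n\leq\epsilon^d$, the first inequality of \eqref{eq:radius} gives
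\[
r_j\leq\epsilon r\paren{\tfrac32+2\sqrt\epsilon}\leq2.7\,\epsilon r\leq\sqrt8\,\epsilon\Delta .
\]
By \eqref{eq:split} and $r_k\leq r_j$, the error is at most $\epsilon\,\big(\sqrt{2C_{n,\delta}/\theta}+\sqrt{2\lambda^2}\cdot2\Delta\big)$. Its square is at most $A(1+4\Delta^2)\epsilon^2$. \qed

\section{Two necessary corrections}
\label{app:examples}
These examples play no part in the proofs. Both use $K=1$ on $[0,1]$, the query $x=0$, and $r=C=d=1$, $V=2$.

\paragraph{Mass greater than $3k/n$ is not enough in Theorem 1 of \cite{K11}.}
Let $\X=[0,1]\cup[M,M+1]$ with $M\geq2$. Give $\mu$ density $p=0.0301$ on the first interval and $1-p$ on the second. Let $Y=X$, so that $\lambda=1$ and $C_{n,\delta}=0$. For any $z\in\X$, the function $F(s)=\mu(B(z,s))$ is $2$-Lipschitz, is at least $p\min\{s,1/2\}$, and is constant for $s\geq M+1$. So $sF'(s)/F(s)\leq d_0:=4(M+1)/p$ almost everywhere, and $\mu$ is $(1,d_0)$-homogeneous on every ball.

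With $n=100k$, $\delta=8(2n)^2e^{-k}$ and $k$ large, the hypotheses of that theorem hold with $C_0=1$, and its bound is at most $2$. By the binomial large deviation formula, $[0,1]$ holds fewer than $k$ sample points with probability $e^{-(a+o(1))k}$, where
\[
a=99\ln\frac{0.99}{0.9699}-\ln3.01<0.93 .
\]
This probability exceeds $2\delta$ for large $k$. On this event the error is at least $M/k$, and $M$ is arbitrary.

\paragraph{Theorem 3 of \cite{K11} needs an upper limit on $\theta$.}
Let $\mu$ be uniform on $[0,1]$, let $Y$ be an independent random sign, and take $\Delta=2$ and a large odd $n$. For $\theta\geq n$ the rule returns $k=n$, so the error is at least $1/n$. Since $f=0$, we may take $\lambda=\theta^{-1/2}$. The stated bound is then $O(\theta^{-1/3})$, which tends to $0$ as $\theta\to\infty$.

\end{document}
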